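\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\limsup_{T\to\infty}\frac1T\log}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title[Optimal large deviations for drift estimators]{Optimal large deviations for drift estimators: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all smooth ergodic scalar diffusions, with drift linear in the parameters, for which some estimator attains Bahadur's large deviation bound. They have at most two parameters. Those with two parameters are exactly the Pearson diffusions and certain explicit time changes of them, the squared radial Ornstein-Uhlenbeck process being one example. With two or more parameters, the maximum likelihood estimator of a scalar diffusion is never optimal. For analytic reversible models in dimension $n\ge2$ with a nondegenerate potential well, the number of parameters is at most $n(n+3)/2$, and only time-changed Ornstein-Uhlenbeck processes reach it.
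\end{abstract}

\maketitle

\section{Introduction}

Consider the squared radial Ornstein-Uhlenbeck, or Cox-Ingersoll-Ross, equation
\begin{equation}\label{cir}
\mathrm dX_t=(a+bX_t)\,\mathrm dt+2\sqrt{X_t}\,\mathrm dB_t,\qquad X_0=x>0,
\end{equation}
with $a>2$ and $b<0$. Write $S_T$ and $\Sigma_T$ for the averages of $X_t$ and $1/X_t$ over $[0,T]$. The maximum likelihood estimator (MLE) of $(a,b)$ is a function of $S_T$, $\Sigma_T$ and two boundary terms, $(X_T-x)/T$ and $\log(X_T/x)/T$. Du Roy de Chaumaray \cite{dR} obtained its large deviation principle (LDP), and observed that deleting either boundary term improves the rate function.

This raises the question of whether there is a best estimator. For \eqref{cir} there is: it suffices to delete both terms, which gives
\begin{equation}\label{cirbar}
\ov a_T=\frac{2S_T\Sigma_T}{S_T\Sigma_T-1}\quad\text{and}\quad \ov b_T=\frac{-2\Sigma_T}{S_T\Sigma_T-1}.
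\end{equation}
Our question is how special this makes \eqref{cir}. \emph{Which diffusions have a drift estimator with the best conceivable large deviations? Could \eqref{cir} carry a third parameter and keep this property?} We give a complete answer for scalar diffusions with drift linear in the parameters. No third parameter is possible, in this or any other scalar model, and the two-parameter models fall into four explicit families.

LDPs for the MLE are known for the Ornstein-Uhlenbeck process \cite{FP,BR}, for \eqref{cir} \cite{Z,dR} and for a Jacobi process \cite{DZ}. For autoregressions, Bercu, Gamboa and Rouault \cite{BGR} had found that the Yule-Walker estimator has better large deviations than least squares. Monthus \cite{M} derived, in the physics literature, rate functions for the two parameters of a Pearson diffusion inferred from the empirical density. These works start from a given model, whereas we start from optimality and recover the models. The bound to be attained goes back to Bahadur \cite{B}. For independent observations, Kester and Kallenberg \cite{KK} proved that the MLE attains it in convex exponential families, and that curved families generally have no optimal estimator; see also \cite{Fu}. Our Proposition~\ref{closure} is the counterpart of this principle for diffusions. The main contribution is to solve the condition that it produces. The solutions involve the change of variable that defines Natanzon's solvable potentials \cite{N}; see \cite{AK} for related classes of solvable diffusions.

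The results are stated in Section 2. Section 3 collects some facts on the process, and Section 4 reduces optimality to a closure relation. Sections 5 to 7 contain the proofs of the three theorems. Two technical lemmas are proved in Appendices A and B.

\section{Main results}

Let $E\subset\dR^n$ be open and connected. On $E$, take a smooth field $\sigma$ of invertible matrices, a smooth function $\rho_0>0$, and smooth functions $\varphi=(\varphi_1,\dots,\varphi_k)$ such that $\Phi=\Span(1,\varphi_1,\dots,\varphi_k)$ has dimension $k+1$. Put
$$\Gamma(f,g)=\nabla f\cdot\sigma\sigma^{\top}\nabla g,\qquad \Gamma(f)=\Gamma(f,f),\qquad \rho_\theta=\rho_0e^{2\theta\cdot\varphi}.$$
We denote by $\dP_\theta$ the law of the diffusion started at a fixed $x\in E$ with generator
$$L_\theta f=\frac1{2\rho_\theta}\operatorname{div}(\rho_\theta\sigma\sigma^\top\nabla f)=L_0f+\Gamma(\theta\cdot\varphi,f).$$
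When $n=1$, taking $\varphi_i'=b_i/\sigma^2$ shows that this covers every equation
$$\mathrm dX_t=\bigl(b_0+\theta_1b_1+\dots+\theta_kb_k\bigr)(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dB_t$$
with smooth coefficients, $\sigma>0$, and $b_1,\dots,b_k$ linearly independent.

Let $\Theta$ be the interior of the set of $\theta$ for which the process never leaves $E$ and $(1+\sum_i\Gamma(\varphi_i))\rho_\theta$ is integrable. We assume $\Theta\neq\emptyset$. For $\theta\in\Theta$, the process is ergodic with invariant law $\pi_\theta$ proportional to $\rho_\theta$, and its Fisher information is the matrix $G(\theta)=(\pi_\theta(\Gamma(\varphi_i,\varphi_j)))_{i,j}$. With the notation $G[h]=h\cdot Gh$, the entropy rate of $\dP_\tau$ relative to $\dP_\theta$ is
$$H_\theta(\tau)=\tfrac12\,G(\tau)[\tau-\theta],\qquad \theta,\tau\in\Theta.$$

\subsection{Optimal and simplified estimators}
Estimators take values in $\dR^k\cup\{\infty\}$. If $\theta_T^*$ is consistent on $\Theta$, Bahadur's bound (see Lemma~\ref{change}) states that, for every open $O\subset\Theta$,
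\begin{equation}\label{bahadur}
\liminf_{T\to\infty}\frac1T\log\dP_\theta(\theta^*_T\in O)\ge-\inf_OH_\theta.
\end{equation}
We call $\theta_T^*$ \emph{optimal} if, for all $\theta\in\Theta$, all $\eps>0$ and all compact $F\subset\Theta$,
\begin{align}
\ls\dP_\theta(|\theta^*_T-\theta|>\eps)&<0,\label{O1}\\
\ls\dP_\theta(\theta^*_T\in F)&\le-\inf_FH_\theta.\label{O2}
\end{align}
In other words, it is exponentially consistent and satisfies a weak LDP on $\Theta$ with the largest rate function allowed by \eqref{bahadur}.

Set $\mu_T(u)=\frac1T\int_0^Tu(X_t)\,\mathrm dt$ and $G_T=(\mu_T(\Gamma(\varphi_i,\varphi_j)))_{i,j}$. By It\^o's formula, the MLE over $\dR^k$ is
\begin{equation}\label{mle}
\wh\theta_T=\ov\theta_T+G_T^{-1}\,\frac{\varphi(X_T)-\varphi(x)}T,\qquad\text{where}\quad\ov\theta_T=-G_T^{-1}\mu_T(L_0\varphi).
\end{equation}
Both are set to $\infty$ if $G_T$ is singular. The simplified estimator $\ov\theta_T$ reduces to \eqref{cirbar} for the model \eqref{cir}. It is a known estimator, a continuous-time form of those in \cite{S,H}.

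\subsection{Large deviation results for scalar diffusions}
Let $\cP$ be the space of real polynomials of degree at most two. In one variable $y$, we write $p_2$ for the coefficient of $y^2$ in $p\in\cP$.

\begin{thm}\label{scalar}
Assume that $n=1$.
\begin{enumerate}
\item If $k=1$, an optimal estimator exists if and only if $1$, $\Gamma(\varphi)$ and $L_0\varphi$ are linearly dependent.
\item If $k=2$, an optimal estimator exists if and only if, after a diffeomorphism of the state space and an affine change of parameter, the model is
\begin{equation}\label{normal}
\mathrm dY_t=\frac{r(Y_t)}{q(Y_t)}\Bigl(\frac{r'(Y_t)}2+\theta_1+\theta_2Y_t\Bigr)\mathrm dt+\frac{r(Y_t)}{\sqrt{q(Y_t)}}\,\mathrm dB_t
\end{equation}
on an interval $I$, where $q\in\cP$ is positive on $I$ and either
$$I=\dR,\ \ r\in\{1,\,1+y^2\}\qquad\text{or}\qquad I=(0,\infty),\ \ r\in\{y,\,y(1+y)\}.$$
\item If $k\ge3$, there is no optimal estimator.
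\end{enumerate}
Whenever an optimal estimator exists, $\ov\theta_T$ is one.
\end{thm}

The choice $q=r$ gives the Ornstein-Uhlenbeck, Student, Cox-Ingersoll-Ross and Fisher-Snedecor diffusions, and any other $q$ gives a time change of one of them. The two remaining Pearson diffusions \cite{FS} are included. If $(r,q)=(y,1)$, then $1/Y$ is the inverse Gamma diffusion. If $(r,q)=(y(1+y),y)$, then $Y/(1+Y)$ is the Jacobi diffusion. A non-Pearson example is $(r,q)=(y,y^2)$, the Bessel process with constant drift.

\begin{cor}\label{explicit}
In the model \eqref{normal}, $\Theta$ is defined by $\theta_2<-r_2/2$, together with $\theta_1>0$ if $I=(0,\infty)$. With $m=-\tau_1/\tau_2$ and $v=-r(m)/(2\tau_2+r_2)$,
\begin{equation}\label{rate}
H_\theta(\tau)=\frac{(\theta_1+\theta_2m)^2+(\tau_2-\theta_2)^2v}{2\,(q(m)+q_2v)}.
\end{equation}
In the Ornstein-Uhlenbeck, Cox-Ingersoll-Ross and Jacobi cases, $\ov\theta_T$ satisfies a full LDP with good rate function $H_\theta$, extended by $+\infty$ outside $\Theta$. For the couple \eqref{cirbar}, this function is
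$$H_{a,b}(\alpha,\beta)=-\frac{\bigl((a-2)\beta-(\alpha-2)b\bigr)^2}{8(\alpha-2)\beta}-\frac{(\beta-b)^2}{4\beta},\qquad\alpha>2,\ \beta<0.$$
\end{cor}

\begin{proof}
Theorem~\ref{scalar} and Corollary~\ref{explicit} are proved in Section 5.
\end{proof}

\begin{rem}
The function $H_{a,b}$ is the branch shared by the two rate functions $J_{a,b}$ and $K_{a,b}$ of \cite{dR}, whose minimum governs the MLE. For $\alpha>2$ and $b/3<\beta<0$, for instance, $H_{a,b}-J_{a,b}=(3\beta-b)^2/(4|\beta|)$. For rate functions in the Pearson cases, compare also \cite{M}.
\end{rem}

The loss suffered by the MLE is not peculiar to \eqref{cir}.

\begin{thm}\label{nomle}
If $n=1$ and $k\ge2$, the MLE is not optimal.
\end{thm}

\begin{proof}
See Section 6.
\end{proof}

\subsection{Higher dimensions}
The bound $k\le2$ is the first case of a general bound. Of the four extremal families in Theorem~\ref{scalar}, only the family $r=1$ has an extremal counterpart when $n\ge 2$.

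\begin{thm}\label{multi}
Assume that $\sigma$, $\rho_0$ and $\varphi$ are real analytic, and that some function of $\Phi$ has a nondegenerate local minimum. If an optimal estimator exists, then
$$k\le\frac{n(n+3)}2.$$
If $n\ge2$ and equality holds, there are a local diffeomorphism $y:E\to\dR^n$ and a polynomial $q\in\cP$, positive on $y(E)$, such that $Y=y(X)$ solves
\begin{equation}\label{ou}
\mathrm dY_t=\frac{c+MY_t}{q(Y_t)}\,\mathrm dt+\frac{\mathrm dB_t}{\sqrt{q(Y_t)}}.
\end{equation}
Here $\theta\mapsto(c,M)$ is an affine bijection from $\dR^k$ onto the pairs of a vector and a symmetric matrix. Conversely, $\ov\theta_T$ is optimal in the model \eqref{ou} on $\dR^n$, for every positive $q\in\cP$.
\end{thm}

\begin{proof}
See Section 7.
\end{proof}

\begin{rem}
We do not know whether the hypothesis of a nondegenerate minimum can be removed when $n\ge2$. Theorems~\ref{scalar} and~\ref{nomle} use neither this hypothesis nor analyticity.
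\end{rem}

\section{Some results about the process}

We use the following standard facts. A non-explosive diffusion of the above form, with integrable symmetrizing density, is positive recurrent and reversible. It has a positive continuous transition density. From every starting point, it obeys the ergodic theorem and its law converges in total variation to the invariant law.

The matrix $G(\theta)$ is positive definite because $\dim\Phi=k+1$. Its entries are ratios of Laplace transforms which are finite on the open set $\Theta$. It is therefore smooth, and its derivative in a direction $t\in\dR^k$ is given by
\begin{equation}\label{dG}
\partial_tG(\theta)[h]=2\Cov_{\pi_\theta}\bigl(t\cdot\varphi,\Gamma(h\cdot\varphi)\bigr).
\end{equation}
If $f$ is smooth and $\dQ$ is the law of a non-explosive diffusion with generator $L_\theta+\Gamma(f,\cdot)$, started at $x$, Girsanov's formula on $[0,T]$ reads
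\begin{equation}\label{girsanov}
\log\frac{\mathrm d\dQ}{\mathrm d\dP_\theta}=f(X_T)-f(x)-T\mu_T\bigl(L_\theta f+\tfrac12\Gamma(f)\bigr).
\end{equation}

\begin{lem}\label{change}
Suppose that $\dQ$ is ergodic with invariant law $\pi$, and that $c=\frac12\pi(\Gamma(f))$ is finite. Let $\Omega_T$ be events depending on the path up to time $T$. If $\limsup\dQ(\Omega_T)>0$, then
$$\ls\dP_\theta(\Omega_T)\ge-c.$$
The same holds with $\liminf$ in both places.
\end{lem}

\begin{proof}
Under $\dQ$, the quantity \eqref{girsanov} equals $M_T+\frac12\langle M\rangle_T$, where $M$ is a continuous local martingale with $\langle M\rangle_T/T\to2c$. So it is $cT+o(T)$ almost surely. Hence $\dP_\theta(\Omega_T)\ge e^{-(c+\eta)T}(\dQ(\Omega_T)-o(1))$ for every $\eta>0$.
\end{proof}

Taking $\dQ=\dP_\tau$ with $\tau\in O$ gives \eqref{bahadur}.

\begin{lem}\label{dim}
For $\theta\in\Theta$, $\mu_T(L_\theta\varphi)$ tends to $0$ in $\dP_\theta$-probability, and the space $U_\theta=\Span(1,L_\theta\varphi_1,\dots,L_\theta\varphi_k)$ has dimension $k+1$.
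\end{lem}

\begin{proof}
For $f=h\cdot\varphi$, we have $f(X_T)-f(x)=T\mu_T(L_\theta f)+M_T$, where $M$ is a continuous local martingale with $\langle M\rangle_T/T\to G(\theta)[h]$. The left-hand side is tight, which gives the first claim. If $L_\theta f$ is constant, this constant is therefore $0$, and $M_T$ is tight. Since $M_T/\sqrt T$ converges in law to $\mathcal N(0,G(\theta)[h])$, we get $h=0$.
\end{proof}

\begin{lem}\label{moment}
For $\theta,\tau\in\Theta$, we have $\sup_{T\ge1}\dE_\tau\bigl[e^{(\theta-\tau)\cdot\varphi(X_T)}\bigr]<\infty$.
\end{lem}

\begin{proof}
This is done in Appendix A.
\end{proof}

\section{The closure relation}

\begin{prop}\label{closure}
In any dimension, the following are equivalent.
\begin{enumerate}
\item[(i)] An optimal estimator exists.
\item[(ii)] For some $\theta\in\Theta$, all the functions $\Gamma(\varphi_i,\varphi_j)$ belong to $U_\theta$.
\item[(iii)] The estimator $\ov\theta_T$ is optimal.
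\end{enumerate}
In that case, if $N$ is an open neighbourhood of $\theta$ with compact closure in $\Theta$,
\begin{equation}\label{exit}
\ls\dP_\theta(\ov\theta_T\notin N)\le-\min_{\partial N}H_\theta.
\end{equation}
\end{prop}

Condition (ii) plays the role of the vanishing of Efron's statistical curvature \cite{E}. Since (iii) implies (i), two implications remain.

\subsection{Proof that (i) implies (ii)}
Let $\theta^*_T$ be optimal. Fix $\theta^\circ\in\Theta$ and a closed ball $D\subset\Theta$ centred at $\theta^\circ$. Write $L$, $\pi$, $G$ and $\Cov$ for the objects attached to $\theta^\circ$. Take $g\in C_c^\infty(E)$ such that
\begin{equation}\label{orth}
\pi(gL\varphi_i)=0,\qquad i=1,\dots,k.
\end{equation}
Integration by parts gives $\pi(\Gamma(\varphi_i,g))=0$.

Let $\dQ_\eps$ be the law of the diffusion with generator $L+\eps\Gamma(g,\cdot)$. By Novikov's criterion it is equivalent to $\dP_{\theta^\circ}$ on bounded time intervals, so it does not explode. Its invariant law $\pi^\eps$ is proportional to $e^{2\eps g}\pi$. Relative to $\dP_\theta$, the constant of Lemma~\ref{change} is
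$$c_\eps(\theta)=\tfrac12\,\pi^\eps\bigl(\Gamma((\theta^\circ-\theta)\cdot\varphi+\eps g)\bigr).$$
As $c_\eps(\theta^\circ)=O(\eps^2)$, Lemma~\ref{change} and \eqref{O1} show that $\dQ_\eps(\theta^*_T\in D)\to1$ when $\eps>0$ is small. Likewise, by \eqref{O2}, for all $\theta\in\Theta$ and $\eta>0$,
$$\dQ_\eps\bigl(\theta^*_T\in D,\ H_\theta(\theta^*_T)\ge c_\eps(\theta)+\eta\bigr)\longrightarrow0.$$
The compact sets $\{\tau\in D:H_\theta(\tau)\le c_\eps(\theta)+\eta\}$, indexed by $(\theta,\eta)$, thus have the finite intersection property. So there is a single point $\tau_\eps\in D$ with
\begin{equation}\label{dominate}
H_\theta(\tau_\eps)\le c_\eps(\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}
The choice $\theta=\theta^\circ$ gives $\tau_\eps-\theta^\circ=O(\eps)$. Along a sequence $\eps\downarrow0$, we can write $\tau_\eps=\theta^\circ+\eps t+o(\eps)$. For $\theta=\theta^\circ-h$, it follows from \eqref{dG} and \eqref{orth} that
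\begin{align*}
H_\theta(\tau_\eps)&=\tfrac12G[h]+\eps\,t\cdot Gh+\eps\Cov\bigl(t\cdot\varphi,\Gamma(h\cdot\varphi)\bigr)+o(\eps),\\
c_\eps(\theta)&=\tfrac12G[h]+\eps\Cov\bigl(g,\Gamma(h\cdot\varphi)\bigr)+o(\eps).
\end{align*}
Consequently \eqref{dominate} gives, for all small $h$,
$$t\cdot Gh\le\Cov\bigl(g-t\cdot\varphi,\Gamma(h\cdot\varphi)\bigr).$$
The left-hand side is linear in $h$ and the right-hand side is quadratic. Hence $t=0$ and $\Cov(g,\Gamma(h\cdot\varphi))\ge0$. The same applies to $-g$, so this covariance vanishes.

The linear form $g\mapsto\pi\bigl(g\,(\Gamma(h\cdot\varphi)-G[h])\bigr)$ on $C^\infty_c(E)$ therefore vanishes on the common kernel of the $k$ forms in \eqref{orth}, and is a linear combination of them. This means that $\Gamma(h\cdot\varphi)\in U_{\theta^\circ}$. Polarization gives (ii). \qed

\subsection{Proof that (ii) implies (iii) and \eqref{exit}}
Since $L_\tau\varphi_i=L_\theta\varphi_i+\Gamma((\tau-\theta)\cdot\varphi,\varphi_i)$, condition (ii) and Lemma~\ref{dim} show that $U_\tau$ is the same space $U$ for all $\tau\in\Theta$. It also contains the functions $L_0\varphi_i$.

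Let $\mathcal A$ be the affine space of linear forms $A$ on $U$ with $A(1)=1$. We regard $\mu_T$ as a point of $\mathcal A$. For $s\in\Theta$, let $A_s$ be the unique point of $\mathcal A$ with $A_s(L_s\varphi)=0$. It depends smoothly on $s$. By Lemma~\ref{dim}, $\mu_T\to A_s$ in $\dP_s$-probability, and so
\begin{equation}\label{AG}
A_s(\Gamma(\varphi_i,\varphi_j))=G(s)_{ij}.
\end{equation}
For $A\in\mathcal A$, set $G_A=(A(\Gamma(\varphi_i,\varphi_j)))_{i,j}$. Then $A=A_s$ if and only if $G_A$ is invertible and $s=-G_A^{-1}A(L_0\varphi)$. Thus $s\mapsto A_s$ is a homeomorphism from $\Theta$ onto an open subset of $\mathcal A$, and for $s\in\Theta$,
\begin{equation}\label{suff}
\ov\theta_T=s\iff\mu_T=A_s.
\end{equation}

Fix $\theta\in\Theta$. For $\tau\in\Theta$ and $f=(\tau-\theta)\cdot\varphi$, define an affine function on $\mathcal A$ by $\ell_\tau(A)=-A(L_\theta f+\frac12\Gamma(f))$. From $A_s(L_\theta\varphi)=G(s)(\theta-s)$ we obtain
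\begin{equation}\label{pyth}
\ell_\tau(A_s)=H_\theta(s)-H_\tau(s).
\end{equation}
By \eqref{girsanov} and Lemma~\ref{moment}, $\dE_\theta[e^{T\ell_\tau(\mu_T)}]=\dE_\tau[e^{f(x)-f(X_T)}]$ is bounded for $T\ge1$. Hence, for all real $z$,
\begin{equation}\label{chernoff}
\dP_\theta(\ell_\tau(\mu_T)\ge z)\le C_{\theta,\tau}\,e^{-Tz}.
\end{equation}

Let $F\subset\Theta$ be compact, $z=\inf_FH_\theta$ and $\eta>0$. Cover $F$ by finitely many open sets $\{H_{\tau_i}<\eta\}$. By \eqref{pyth}, each $s\in F$ satisfies $\ell_{\tau_i}(A_s)\ge z-\eta$ for some $i$. Now \eqref{suff} and \eqref{chernoff} give \eqref{O2} for $\ov\theta_T$.

Next, take $F=\partial N$ and $\eta<z$. If $\ov\theta_T\notin N$, the segment from $A_\theta$ to $\mu_T$ contains a point $A_s$ with $s\in\partial N$. For a suitable $i$,
$$\ell_{\tau_i}(A_\theta)\le0<z-\eta\le\ell_{\tau_i}(A_s).$$
As $\ell_{\tau_i}$ is affine, $\ell_{\tau_i}(\mu_T)\ge z-\eta$. So \eqref{chernoff} gives \eqref{exit}, which implies \eqref{O1}. \qed

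\section{Proofs of the results on scalar diffusions}

\subsection{Proof of Theorem~\ref{scalar}}
Part (1) and the last assertion follow from Proposition~\ref{closure} and Lemma~\ref{dim}. Suppose now that an optimal estimator exists, so that the closure relation (ii) holds. A change of variable reduces the problem to $\sigma=1$. Fix $\theta\in\Theta$ and write $L_\theta f=\frac12f''+\gamma f'$. Put
$$w=\varphi',\qquad W=\Span(w_1,\dots,w_k),\qquad \mathcal Du=u'+2\gamma u.$$
Then $\dim W=k$, and $U=\dR+\mathcal DW$ contains all products of two elements of $W$. More precisely, by \eqref{AG}, for each nonzero $u\in W$,
\begin{equation}\label{square}
u^2=c+\mathcal D\tilde u\qquad\text{for some }c>0\text{ and }\tilde u\in W.
\end{equation}

\medskip\noindent$\bullet$ \textbf{There are at most two parameters.}
Let $j\ge1$ be the largest integer such that the vectors $w,w',\dots,w^{(j-1)}$ of $\dR^k$ are linearly independent at some point. Let $J$ be a connected component of the open set where they are. On $J$, the vector $w^{(j)}$ is a combination of them with smooth coefficients. So the space of restrictions $W|_J$ is the solution space of a linear differential equation of order $j$.

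In particular $\dim W|_J=j$, and at a given point of $J$ the space $W$ contains functions vanishing to each exact order $0,\dots,j-1$. Their products vanish to each exact order $0,\dots,2j-2$. Therefore
$$2j-1\le\dim U|_J\le j+1,$$
which gives $j\le2$.

Assume that $k>j$. Then some nonzero $u\in W$ vanishes on $J$, and \eqref{square} shows that $1\in\mathcal DW|_J$. The upper bound improves to $\dim U|_J\le j$. This forces $j=1$ and $U|_J=\dR$, so $w$ is a nonzero constant on $J$. Since $J$ is a component of $\{w\ne0\}$, continuity gives $J=E$. But then $k=j$, a contradiction. Hence $k=j\le2$, which proves part (3).

\medskip\noindent$\bullet$ \textbf{Construction of $r$ and $q$.}
Let $k=j=2$. By the count above, $w_1^2$, $w_1w_2$ and $w_2^2$ form a basis of $U$. So $1$, $\mathcal Dw_1$ and $\mathcal Dw_2$ are quadratic forms in $w$. It follows that there are a quadratic form $Q$ and a nonzero cubic form $R$ with
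\begin{equation}\label{QR}
Q(w)=1,\qquad w_1w_2'-w_2w_1'=w_1\mathcal Dw_2-w_2\mathcal Dw_1=R(w).
\end{equation}
In particular $w$ never vanishes, and its polar angle $\omega$ solves
$$\omega'=\frac{R(\cos\omega,\sin\omega)}{\sqrt{Q(\cos\omega,\sin\omega)}}.$$
A nonconstant solution of a smooth autonomous equation has no stationary point. Thus $R(w)$ never vanishes on $E$.

Every real binary cubic has a real linear factor. After a linear change of parameter, we may assume that $w_1$ divides $R$, that $w_1>0$ and that $R(w)>0$. Set $y=w_2/w_1$, $q(y)=Q(1,y)$ and $r(y)=R(1,y)$. Both $q$ and $r$ belong to $\cP$, and \eqref{QR} becomes
$$w_1=q(y)^{-1/2},\qquad y'=r(y)\,q(y)^{-1/2}.$$
So $y$ is a diffeomorphism onto an interval $I$ on which $q$ and $r$ are positive. In this coordinate,
\begin{equation}\label{coord}
\Gamma(y)=\frac{r^2}q,\qquad\frac{\mathrm d\varphi_1}{\mathrm dy}=\frac1r,\qquad\frac{\mathrm d\varphi_2}{\mathrm dy}=\frac yr,\qquad U=\frac1q\,\cP.
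\end{equation}

\medskip\noindent$\bullet$ \textbf{The drift and the interval.}
Derivatives are now taken in $y$. By \eqref{coord}, there is a smooth function $\vartheta$ such that $L_\theta f=\frac rq\bigl(\frac12(rf')'+\vartheta f'\bigr)$. The functions
\begin{equation}\label{Lphi}
qL_\theta\varphi_1=\vartheta,\qquad qL_\theta\varphi_2=\frac r2+y\vartheta
\end{equation}
both lie in $\cP$, so $\vartheta$ is affine. Replacing $\theta$ by $\theta+h$ adds $h_1+h_2y$ to $\vartheta$. After a translation of the parameter, $\vartheta=\theta_1+\theta_2y$, which is \eqref{normal}.

The derivative of the scale function is $e^{-2\theta\cdot\varphi}/r$. By recurrence, it is integrable at neither end of $I$. So every finite endpoint of $I$ is a root of $r$, and $I$ is a component of $\{r>0\}$. Affine changes of $y$ and rescalings $(r,q)\mapsto(cr,c^2q)$ leave six cases: the four of the theorem, $r=y^2$ on $(0,\infty)$, and $r=y(1-y)$ on $(0,1)$. In the last two we use, respectively,
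\begin{align*}
\tilde y&=1/y,&\tilde r&=\tilde y,&\tilde q&=\tilde y^2q(y),\\
\tilde y&=y/(1-y),&\tilde r&=\tilde y(1+\tilde y),&\tilde q&=(1+\tilde y)^2q(y).
\end{align*}
These substitutions preserve \eqref{coord} up to a linear change of $\varphi$, and so they lead again to \eqref{normal}.

\medskip\noindent$\bullet$ \textbf{The converse.}
In the model \eqref{normal}, $\rho_\theta=(q/r)e^{2\theta\cdot\varphi}$ and $\Gamma(\varphi_i,\varphi_j)=y^{i+j-2}/q$. The integrability condition defining $\Theta$ is thus that of $(1+y^2)e^{2\theta\cdot\varphi}/r$. Inspection of the four cases shows that it amounts to $\theta_2<-r_2/2$, together with $\theta_1>0$ if $I=(0,\infty)$. For these $\theta$, the function $e^{-2\theta\cdot\varphi}/r$ is integrable at neither end, so there is no explosion. This identifies $\Theta$. By \eqref{Lphi}, $U_\theta\subset\cP/q$, with equality by Lemma~\ref{dim}. The closure relation follows. \qed

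\begin{rem}
The first equation in \eqref{QR} is a quick test. For the model $\mathrm dX_t=(\theta_1+\theta_2X_t)\,\mathrm dt+X_t^p\,\mathrm dB_t$ on $(0,\infty)$ with $p\ge1/2$, it requires that $1$ be a combination of $x^{-2p}$, $x^{1-2p}$ and $x^{2-2p}$. An optimal estimator therefore exists exactly when $p=1/2$ or $p=1$.
\end{rem}

\subsection{Proof of Corollary~\ref{explicit}}
For $\tau\in\Theta$ and $p\in\cP$, put $\Lambda_\tau(p)=A_\tau(p/q)$. We identify $h\in\dR^2$ with the polynomial $h(y)=h_1+h_2y$. By \eqref{AG} and \eqref{Lphi},
\begin{equation}\label{Lambda}
G(\tau)[h]=\Lambda_\tau(h(y)^2),\quad\ \Lambda_\tau(q)=1,\quad\ \Lambda_\tau\bigl(\tfrac12h_2r+\tau(y)h(y)\bigr)=0.
\end{equation}
Taking $h(y)=1$ in the last equation gives $\Lambda_\tau(y-m)=0$. Taking $h(y)=y-m$ then gives $\Lambda_\tau((y-m)^2)=v\Lambda_\tau(1)$. Hence
\begin{equation}\label{Lambda2}
\Lambda_\tau(p)=\frac{p(m)+p_2v}{q(m)+q_2v},
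\end{equation}
where the denominator equals $1/G(\tau)_{11}>0$. This proves \eqref{rate}.

In the three named cases, $(r,q)$ is $(1,1)$, $(y,y)$ or $(y(1+y),y)$. Then $q_2=0$ and $r\ge q$, so
$$H_\theta(\tau)\ge\frac{(\theta_1+\theta_2m)^2}{2q(m)}+\frac{(\tau_2-\theta_2)^2}{2|2\tau_2+r_2|}.$$
The right-hand side tends to infinity as $(m,\tau_2)$ leaves the compact subsets of $I\times(-\infty,-r_2/2)$. So the level sets of $H_\theta$ are compact. Applying \eqref{exit} to neighbourhoods of these sets gives exponential tightness in $\Theta$, and the full LDP follows from \eqref{bahadur} and \eqref{O2}. Finally, \eqref{cir} is the case $r=q=y$ with $Y=X/4$ and $\theta=((a-2)/4,b)$. Substitution in \eqref{rate} gives $H_{a,b}$. \qed

\section{Proof of Theorem~\ref{nomle}}

Suppose that the MLE is optimal. By Theorem~\ref{scalar}, we may assume that the model is \eqref{normal}. We will show that ending the path far away moves the MLE at a lower cost than \eqref{O2} permits.

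Fix $\theta^\circ\in\Theta$ and set $\kappa=2|\theta_2^\circ|+2$. For $\eps>0$, let
$$J_T=\{y>1:\eps T\le\varphi_2(y)\le\eps T+1\},\qquad\Omega_T=\{Y_T\in J_T\}.$$
As $y\to\infty$, we have $\varphi_2\to\infty$ and $\varphi_1/\varphi_2\to0$. So, with $e_2=(0,1)$ and uniformly on $\Omega_T$,
\begin{equation}\label{terminal}
\frac{\varphi(Y_T)-\varphi(Y_0)}T\longrightarrow\eps e_2.
\end{equation}

\begin{lem}\label{excursion}
For each sufficiently small $\eps>0$, we have $\dP_{\theta^\circ}(\Omega_T)\ge e^{-\kappa\eps T}$ for all large $T$.
\end{lem}

\begin{proof}
This is done in Appendix B.
\end{proof}

\subsection{A consequence of optimality}
By \eqref{exit}, there is a closed ball $D_\eps$ of centre $\theta^\circ$ and radius $O(\sqrt\eps)$ such that $\dP_{\theta^\circ}(\ov\theta_T\notin D_\eps)\le e^{-2\kappa\eps T}$ for large $T$. By Lemma~\ref{excursion} and compactness, there is $s_\eps\in D_\eps$ such that, for every neighbourhood $N$ of $s_\eps$,
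$$\ls\dP_{\theta^\circ}\bigl(\Omega_T\cap\{\ov\theta_T\in N\}\bigr)\ge-\kappa\eps.$$
Let $\theta=\theta^\circ-h\in\Theta$, and take $N$ small. On this event, \eqref{girsanov}, \eqref{suff}, \eqref{pyth} and \eqref{terminal} give
$$\frac1T\log\frac{\mathrm d\dP_\theta}{\mathrm d\dP_{\theta^\circ}}=-\eps h_2+H_{\theta^\circ}(\ov\theta_T)-H_\theta(\ov\theta_T)+o(1)\ge-\eps h_2-H_\theta(\ov\theta_T)+o(1).$$
On the same event $G_T=G(\ov\theta_T)$, so \eqref{mle} gives $\wh\theta_T=\ov\theta_T+\eps G(\ov\theta_T)^{-1}e_2+o(1)$.

Set $\tau_\eps=s_\eps+\eps G(s_\eps)^{-1}e_2$, which lies in $\Theta$ for small $\eps$. Shrinking $N$, we find that every neighbourhood $N'$ of $\tau_\eps$ satisfies
$$\ls\dP_\theta(\wh\theta_T\in N')\ge-H_\theta(s_\eps)-\eps(\kappa+h_2).$$
Comparison with \eqref{O2} yields $H_\theta(\tau_\eps)-H_\theta(s_\eps)\le\eps(\kappa+h_2)$.

Let a dot denote the derivative at $\theta^\circ$ in the direction $d=G(\theta^\circ)^{-1}e_2$. Dividing by $\eps$ and letting $\eps\to0$, we obtain $\dot H_\theta\le\kappa+h_2$. Since $\dot H_\theta=h_2+\frac12\dot G[h]$, this means that
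\begin{equation}\label{bounded}
\dot G[h]\le2\kappa\qquad\text{whenever }\theta^\circ-h\in\Theta.
\end{equation}

\subsection{Evaluating $\dot G$}
Differentiation of \eqref{Lambda} gives $\dot\Lambda(q)=0$ and
$$\dot\Lambda\bigl(\tfrac12h_2r+\theta^\circ(y)h(y)\bigr)=-h\cdot G(\theta^\circ)d=-h_2.$$
By Lemma~\ref{dim}, these equations determine $\dot\Lambda$ on $\cP$. Their solution is
$$\dot\Lambda(p)=\frac{p_2-q_2\Lambda_{\theta^\circ}(p)}{|\theta_2^\circ+r_2/2|}.$$
Let $m\in I$ and $v$ be associated with $\theta^\circ$ as in Corollary~\ref{explicit}, and take $h(y)=t(y-m)$ with $t>0$. Then $\theta^\circ-h=(\theta_1^\circ+tm,\theta_2^\circ-t)$ belongs to $\Theta$, while \eqref{Lambda2} gives
$$\dot G[h]=\frac{t^2\,q(m)}{(q(m)+q_2v)\,|\theta_2^\circ+r_2/2|}.$$
This tends to $+\infty$ with $t$, contradicting \eqref{bounded}. \qed

\section{Proof of Theorem~\ref{multi}}

By Proposition~\ref{closure}, the space $U$ has dimension $k+1$ and contains $1$, $\Gamma(\Phi,\Phi)$ and $L_\theta\Phi$. Let $f_0\in\Phi$ have a nondegenerate local minimum. Choose affine coordinates in which this minimum is at $0$, $\sigma\sigma^\top(0)$ is the identity, and the Hessian of $f_0$ at $0$ is diagonal with entries $c_i>0$. In this section, $x$ denotes these coordinates. By analyticity, each nonzero function of $\Phi$ or $U$ has a finite order of vanishing at $0$.

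\subsection{The bound}
Let $\Phi_0=\{f\in\Phi:f(0)=0\}$. The lowest order part of $\Gamma(f_0,\cdot)$ is the operator $\sum_ic_ix_i\partial_i$, which multiplies every nonconstant monomial by a positive number. So $\Gamma(f_0,\cdot)$ preserves the order of each nonzero element of $\Phi_0$. In particular it is injective on $\Phi_0$, and counting dimensions gives
$$U=\dR\oplus\Gamma(f_0,\Phi_0).$$
Let $f\in\Phi_0\setminus\{0\}$ have the largest possible order $j$. Then every nonzero element of $U$ has order at most $j$. But $\Gamma(f)\in U$ has order $2j-2$, so $j\le2$. Thus
\begin{equation}\label{jets}
\text{a function of $\Phi$ or of $U$ which is $O(|x|^3)$ vanishes identically.}
\end{equation}
Hence $k+1\le\dim\cP=(n+1)(n+2)/2$, which is the stated bound.

\subsection{The case of equality}
Let $n\ge2$ and $k=n(n+3)/2$. Taking the Taylor polynomial of degree two is then a bijection from each of $\Phi$ and $U$ onto $\cP$. So there are symmetric matrices of functions $F$ and $N$, with entries in $\Phi$ and $U$ respectively, both equal to $xx^\top+O(|x|^3)$. For a constant symmetric matrix $S$, put $f_S=\frac12\tr(SF)$. By \eqref{jets},
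\begin{equation}\label{jordan}
\Gamma(f_S)=\tr(S^2N).
\end{equation}

\medskip\noindent$\bullet$ \textbf{Factorization of $N$.}
At a fixed point, the left-hand side of \eqref{jordan} is a nonnegative quadratic form in $S$ of rank at most $n$. In an orthonormal eigenbasis of $N$, with eigenvalues $\nu_i$, the right-hand side is $\sum_{i,l}\nu_iS_{il}^2$. So all $\nu_i$ are nonnegative. If two of them were positive, the rank would be at least $2n-1>n$. Hence $N$ has rank at most one, and $N_{ii}N_{ll}=N_{il}^2$.

The ring of real analytic germs at $0$ has unique factorization. For $i\ne l$, the germs $N_{ii}$ and $N_{ll}$ are coprime, because their leading forms $x_i^2$ and $x_l^2$ are. So $N_{ii}$ is a unit times a square, and the unit is positive at $0$. We can therefore write $N_{ii}=z_i^2$ with $z_i=x_i+O(|x|^2)$ analytic. Then $N_{il}=\pm z_iz_l$, and the leading form fixes the sign. Thus $N=zz^\top$, and $z$ is a system of coordinates near $0$.

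\medskip\noindent$\bullet$ \textbf{Factorization of $F$.}
We work in a small ball for the coordinates $z$. For a unit vector $e$, \eqref{jordan} gives $\Gamma(f_{ee^\top})=(e\cdot z)^2$. The gradient of $f_{ee^\top}=\frac12e\cdot Fe$ thus vanishes on the hyperplane $e\cdot z=0$. The function vanishes at $0$, hence on that hyperplane too. Taylor's formula gives $|e\cdot Fe|\le C(e\cdot z)^2$, uniformly in $e$.

A quadratic form in $e$ with this bound is a multiple of $(e\cdot z)^2$. So $F=\lambda zz^\top$. The function $\lambda=F_{11}/z_1^2$ is analytic, since $F_{11}$ vanishes to second order on $z_1=0$, and $\lambda(0)=1$. In the coordinates $y=\sqrt\lambda\,z$, we have $F=yy^\top$ and $(e\cdot y)^2\Gamma(e\cdot y)=(e\cdot z)^2$. Hence $\Gamma(e\cdot y)=1/\lambda$ for all unit vectors $e$, that is,
$$\Gamma(f,g)=\lambda^{-1}\,\nabla_yf\cdot\nabla_yg.$$

\medskip\noindent$\bullet$ \textbf{Identification of $\Phi$.}
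For $e\in\dR^n$, let $g_e$ be the element of $\Phi$ equal to $e\cdot y+O(|y|^3)$. If $u$ is orthogonal to $e$, the function
$$\Gamma(f_{uu^\top},g_e)=\lambda^{-1}(u\cdot y)\,(u\cdot\nabla_yg_e)$$
belongs to $U$ and is $O(|y|^3)$. It vanishes by \eqref{jets}. So $\nabla_yg_e$ is parallel to $e$, and $g_e$ depends only on $e\cdot y$. Since $g_e$ is linear in $e$, we get $\nabla_yg_e=\chi(y)e$ for a scalar function $\chi$ independent of $e$. This function depends only on $y_1$, and also only on $y_2$, so it equals $1$. Thus $g_e=e\cdot y$, and $\Phi=\cP$ in the coordinates $y$.

\medskip\noindent$\bullet$ \textbf{Identification of the generator.}
The functions $\Gamma(f,g)$ with $f,g\in\Phi$ now span $\cP/\lambda$, which equals $U$ by dimension. As $1\in U$, we have $\lambda=q(y)$ for some $q\in\cP$. The functions
$$\beta_i=qL_\theta y_i\qquad\text{and}\qquad qL_\theta(y_i^2)=1+2y_i\beta_i$$
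lie in $\cP$, so $\beta$ is affine. Moreover $L_\theta=q^{-1}(\frac12\Delta_y+\beta\cdot\nabla_y)$ is symmetric with respect to a smooth positive density, so $\beta$ is a gradient. Hence $\beta=c+My$ with $M$ symmetric. Replacing $\theta$ by $\theta+h$ adds $\nabla_y(h\cdot\varphi)$ to $\beta$, so $\theta\mapsto(c,M)$ is an affine bijection.

Finally, the $y_i$ belong to $\Phi$ and are therefore analytic on all of $E$. The identities $q(y)\Gamma(y_i,y_l)=\delta_{il}$ and $q(y)L_\theta y=c+My$ extend to $E$ by analytic continuation. They show that $q(y)>0$, that $y$ is a local diffeomorphism, and, by It\^o's formula and L\'evy's characterization, that \eqref{ou} holds.

For the converse, take $M$ negative definite. Then \eqref{ou} is a time change of a recurrent Ornstein-Uhlenbeck process, so it does not explode. Its symmetrizing density is $q(y)e^{2c\cdot y+y\cdot My}$, so $(c,M)\in\Theta$. Here $\Phi=\cP$ and $U_\theta\subset\cP/q$, with equality by Lemma~\ref{dim}. Proposition~\ref{closure} applies. \qed

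\section*{Appendix A: Proof of Lemma~\ref{moment}}

Let $f\ge0$ be continuous with compact support. Let $u(t,z)$ be the expectation of $f(X_t)$ for the diffusion with generator $L_\tau$ started at $z$. It is a nonnegative solution of $\partial_tu=L_\tau u$. The local parabolic Harnack inequality provides a ball $D$ around $x$ and a constant $C$, independent of $f$ and of $T\ge1$, such that
$$u(T,x)\le C\inf_Du(T+1,\cdot)\le\frac{C\,\pi_\tau(f)}{\pi_\tau(D)}.$$
The second inequality uses the invariance of $\pi_\tau$. By monotone convergence, the resulting bound extends to $f=e^{(\theta-\tau)\cdot\varphi}$. For this function, $\pi_\tau(f)^2\le\pi_\tau(f^2)=\int\rho_\theta/\int\rho_\tau<\infty$. \qed

\section*{Appendix B: Proof of Lemma~\ref{excursion}}

The parameter is $\theta^\circ$ throughout. We write $\pi$ for the invariant law and $P_t$ for the transition kernel. In the variable $s=\varphi_2(y)$, the density of $\pi$ on $\{y>1\}$ is proportional to $q(y)y^{-1}e^{2\theta^\circ\cdot\varphi(y)}$. On this half-line $q$ is bounded below by a positive constant. Also $\varphi_2'\ge1/(1+y)$, so $y=O(e^s)$, and $\varphi_1=o(s)$. Hence
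$$\pi(J_T)\ge\exp\bigl(-(2|\theta_2^\circ|+1+o(1))\,\eps T\bigr).$$
It remains to show that $P_T(Y_0,J_T)$ is at least a constant times $\pi(J_T)$.

By \eqref{Lphi}, $qL_{\theta^\circ}\varphi_2$ is a quadratic polynomial with leading coefficient $\theta_2^\circ+r_2/2<0$. So there are $c>0$ and $y_*\ge1$ such that $L_{\theta^\circ}\varphi_2\le-c$ on $[y_*,\infty)$. By optional stopping, the mean time needed to reach $y_*$ from $y\ge y_*$ is at most $(\varphi_2(y)-\varphi_2(y_*))/c$. If $\eps<c/4$ and $T$ is large, the process started anywhere in $J_T$ therefore reaches $y_*$ before time $T/2$ with probability at least $1/2$.

Let $K=[1,2]$. Since $P_t(y_*,K)\to\pi(K)$, the strong Markov property gives $P_{T-1}(y,K)\ge\pi(K)/4$ for all $y\in J_T$ and large $T$. Moreover $P_1(Y_0,\cdot)\ge c'\pi$ on $K$ for some $c'>0$. By reversibility,
\begin{align*}
P_T(Y_0,J_T)&\ge c'\int_KP_{T-1}(y,J_T)\,\pi(\mathrm dy)\\
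&=c'\int_{J_T}P_{T-1}(y,K)\,\pi(\mathrm dy)\ge\frac{c'\pi(K)}4\,\pi(J_T).
\end{align*}
This proves the lemma. \qed

\end{document}
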